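# How Far Can Adam Diverge in Bilinear Games? A Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam Descent-Ascent (Adam-DA) is known to be repelled from the equilibrium of a bilinear game. Its continuous-time model also predicts a drift toward small $\ell_1$ gradient norm when the first-order momentum $\beta$ is below the second-order momentum $\rho$. We determine how much this drift can guarantee. Fix any $\beta<\rho$ and a sufficiently small normalized step size $\eta=h/\sqrt\epsilon$. In the $d$-dimensional game $x^\top y$, every trajectory eventually has gradient norm $O(d\sqrt\epsilon)$. We construct a game $x^\top Ay$, with $A$ arbitrarily close to the identity, in which a trajectory climbs to a gradient norm that is a tower of $d-2$ exponentials in $1/\eta$ and never comes down. No trajectory of this game exceeds a tower of height $d-1$ in the long run. Thus the implicit gradient regularization of Adam-DA admits no elementary worst-case bound, even in well-conditioned bilinear games. Both results hold for the discrete algorithm and for its ODE.

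## 1 Introduction

Adam (Kingma & Ba, 2014) is the usual optimizer for zero-sum games in machine learning, yet little is known about its trajectories in games. Feng, Ou & Wang (2026) recently derived an ODE for Adam-DA and drew two conclusions that apply to bilinear games. First, Adam-DA diverges for every choice of parameters (their Corollary 4.6). Second, when the players' interaction dominates, a smaller $\beta$ and a larger $\rho$ guide trajectories toward smaller values of $\|\nabla_xf\|_1+\|\nabla_yf\|_1$.

The first conclusion comes from a linearization, so it says only that the equilibrium is unstable. The second is a qualitative thesis, supported by the ODE and by experiments. Bilinear games consist entirely of interaction, which makes them the natural place to strengthen both conclusions. One might expect that for $\beta<\rho$ the two effects balance at a moderate distance from the equilibrium. This leads to the question:

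*How large can the gradient norm of Adam-DA become, and remain, in a well-conditioned bilinear game with $\beta<\rho$?*

We show that the answer is a tower of exponentials whose height grows with the dimension.

### 1.1 Summary of Contributions and Limitations

**Contributions on Lower Bounds.** For a bidiagonal perturbation of the identity, we construct a trajectory whose gradient norm eventually stays above a tower of height $d-2$ (Theorem 4.1). For fixed $d$, its initial point has size polynomial in $1/\eta$. The game depends neither on the step size nor on the iteration. Consequently, the regularization thesis cannot be turned into an elementary bound on the average gradient norm (Corollary 4.2).

**Contributions on Upper Bounds.** All trajectories of the same game are bounded, and eventually lie below a tower of height $d-1$ (Theorem 5.1). So the divergence corollary cannot be strengthened to escape to infinity, and our construction is within one exponential of the worst case for this game.

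**Limitations.** The lower bound concerns a worst-case initial point and a very long time horizon. We make no claim about typical trajectories, and the result does not contradict the experiments of Feng et al. (2026). We use their deterministic algorithm, with $\epsilon$ inside the square root, in the regime $h\ll\sqrt\epsilon$. Our smallness thresholds are not explicit.

### 1.2 Related Works

**Dynamics of Adam.** The closest work is Feng et al. (2026). It builds on the sign flow of Ma, Wu & E (2022) and the backward error analysis of Cattaneo, Klusowski & Shigida (2024). Our Lemma 3.1 is a version of the same expansion, with errors that decay as the gradient grows. For quadratic minimization, Loh et al. (2026) prove that RMSProp beyond its stability threshold is trapped in a region of size $O(h)$. The non-convergence examples of Reddi, Kale & Kumar (2018) use losses that change with the iteration. We know of no earlier tower-type bound for Adam.

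**Divergence in Games.** Bailey & Piliouras (2018) and Cheung & Piliouras (2020) establish divergence and chaos for non-adaptive methods in zero-sum games. Anagnostides et al. (2026) give exponential and doubly exponential lower bounds for follow-the-regularized-leader in potential games. Their bounds concern convergence time, whereas ours concern the size of a trajectory.

**Fermi Acceleration and Shear.** Three ideas in the construction come from dynamical systems. Gaining energy from a moving wall goes back to Fermi (1949) and Ulam (1961). Kicks followed by shear are a known source of chaos (Zaslavsky, 1978; Lin & Young, 2008). Gelfreich & Turaev (2008) use chaotic dynamics to select orbits that gain energy. We combine these ideas in a hierarchy where each oscillator is the wall for an exponentially larger one. The proofs do not rely on results from these papers.

## 2 Preliminaries

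**Notations.** Fix $\rho\in(0,1)$ and $\beta\in(-1,\rho)$. Positive constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\beta,\rho$. We write $\exp^{(j)}$ for the $j$-fold iterated exponential and $\|\nabla f\|_1=\|\nabla_xf\|_1+\|\nabla_yf\|_1$. Put
$$\psi(a)=\sqrt{1+a^2},\qquad \phi=\frac{d\psi}{da}=\frac a\psi,\qquad \chi=\frac{d\phi}{da}=\psi^{-3}.$$

**The Game.** For $x,y\in\mathbb R^d$ and $0\le\delta\le10^{-3}$, let
$$f(x,y)=x^\top Ay=\sum_{k=1}^d x_k(y_k+\delta y_{k-1}).$$
Coordinates with index $0$ or $d+1$ are zero. The singular values of $A$ lie in $[1-\delta,1+\delta]$, and the origin is the unique equilibrium. The players' gradients are $g=Ay$ and $p=A^\top x$.

**Adam in Zero-Sum Games.** We write $z(nh)$ for the $n$-th iterate of $z=(x,y)$ and interpolate linearly. For a gradient coordinate $a$, put $a_j=a(jh)$. For $t\in[nh,(n+1)h)$, define
$$U[a](t)=\frac{\sum_{l=0}^n\alpha_{n,l}\,a_{n-l}}{\sqrt{\epsilon+\sum_{l=0}^n\gamma_{n,l}\,a_{n-l}^2}},\qquad \alpha_{n,l}=\frac{(1-\beta)\beta^l}{1-\beta^{n+1}},\quad \gamma_{n,l}=\frac{(1-\rho)\rho^l}{1-\rho^{n+1}}.$$
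Adam-DA, with bias correction and zero initial moments, is $\dot x_k=-u_k$, $\dot y_k=w_k$, where $u_k=U[g_k]$ and $w_k=U[p_k]$. Hence
$$\dot g_k=w_k+\delta w_{k-1},\qquad \dot p_k=-u_k-\delta u_{k+1}.\tag{1}$$
Dividing $z$ and $h$ by $\sqrt\epsilon$ reduces the algorithm to $\epsilon=1$ and $h=\eta$. We use this normalization in all lemmas and proofs.

**The Continuous-Time Model.** Let
$$D(a)=\frac1{\psi(a)}\left(\frac{1+\beta}{1-\beta}-\frac{1+\rho}{1-\rho}\,\phi(a)^2\right).$$
In a bilinear game, the ODE *Continuous Adam-DA* of Feng et al. (2026) is the same system with $U[a]=\phi(a)-\frac h2D(a)v_a$. Here $v_a$ is the velocity that (1) assigns to $a$ when $U$ is replaced by $\phi$. All results below hold for both systems.

## 3 Energy Balance

The perturbed $\ell_1$ gradient norm $H=\sum_k\big(\psi(g_k)+\psi(p_k)\big)$ plays the role of an energy. For a time interval $I$, set
$$W[a](I)=\int_I\big(\phi(a)-U[a]\big)\dot a\,dt,\qquad W_k=W[g_k]+W[p_k].$$
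Since $u^\top\dot g+w^\top\dot p=0$, the change of $H$ over $I$ is exactly
$$\Delta H=\sum_kW_k(I).\tag{2}$$

**Lemma 3.1.** *For small $h$, every gradient coordinate $a$ satisfies the following.*

*(a) $|\dot a|\le2$ and $|U[a]-\phi(a)|\le Ch/\psi(a)$.*

*(b) $W[a](I)=\frac h2\int_I\big(D(a)\dot a^2+O(h)/\psi(a)\big)dt+O(h)$.*

*(c) Let $z(0)$ depend smoothly on a parameter $s$. Write a prime for $\partial_s$, and let $|\zeta|$ be the maximum norm of $\zeta=(y',p')$. Then $U[a]'=\chi(a)a'+O(h)|\zeta|$.*

We have $D(0)>0$, while $\beta<\rho$ gives $D(a)\le-c/|a|$ for large $|a|$. So small coordinates produce energy and large coordinates dissipate it.

We call $(g_k,p_k)$ *level $k$*, with *amplitude* $R_k=|g_k|+|p_k|$. The zeros of $g_k$ and $p_k$ cut a time interval into *pieces*. A piece with a zero at both ends is a *quarter*. Dissipation is measured by
$$V_k(I)=h\int_I\big(\psi(g_k)^{-1}+\psi(p_k)^{-1}\big)dt.$$

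**Lemma 3.2.** *There is a constant $R_*$ such that the following hold for small $h$ whenever $R_k\ge R_*$ on $I$.*

*(a) The zeros of $g_k$ and $p_k$ are sign changes and alternate. On a piece, $R_k$ varies by a factor of at most $1.1$. A piece has length at most $2R_k$, and a quarter has length at least $R_k/2$.*

*(b) On a quarter, $V_k\ge ch\log R_k$. On any subinterval $I'$ of a piece, $V_k(I')\le Ch\log(2+|I'|)$ and*
$$\int_{I'}\big(\chi(g_k)+\chi(p_k)\big)dt\le C,\qquad \int_{I'}\big(|u_k-\operatorname{sgn}g_k|+|w_k-\operatorname{sgn}p_k|\big)dt\le C\big(1+V_k(I')\big).$$

*(c) $W_k(I)\le Ch-cV_k(I)$.*

Both lemmas are proved in Appendix A. They show that a level of amplitude $R$ dissipates only about $h\log R$ per revolution. Each exponential in the tower inverts this logarithm.

## 4 Lower Bound

**Theorem 4.1.** *There is $\delta_0>0$ such that every $\delta\in(0,\delta_0]$ admits $\eta_0>0$ with the following property. For every $d\ge3$ and $\eta=h/\sqrt\epsilon\le\eta_0$, some initial point with $\|z(0)\|_\infty\le\sqrt\epsilon\,\eta^{-5^{d-2}}$ satisfies*
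$$\liminf_{t\to\infty}\|\nabla f(z(t))\|_1\ \ge\ \frac{\sqrt\epsilon}{2}\,\exp^{(d-2)}(1/\eta).$$

The threshold $\eta_0$ does not depend on $d$. Multiplying $f$ by a positive constant multiplies the normalized step size by that constant. Hence every choice of hyperparameters with $\beta<\rho$, including $(\beta,\rho)=(0.9,0.999)$, has such a trajectory in a rescaled game. By continuity, an open set of initial points reaches half of the stated height in finite time.

Feng et al. (2026) measure regularization by $\mathrm{AvgS}(n)$, the average of $\|\nabla f\|_1$ over the first $n$ iterates. The same lower bound holds for $\liminf_n\mathrm{AvgS}(n)$. Fixing $\delta,h,\epsilon$ and letting $d$ grow gives the following.

**Corollary 4.2.** *For every $\beta<\rho$, no tower of fixed height in $d+1/\eta+\|z(0)\|_\infty/\sqrt\epsilon$ bounds $\liminf_n\mathrm{AvgS}(n)/\sqrt\epsilon$ over all bilinear games whose singular values lie in $[0.999,1.001]$.*

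The mechanism is as follows. Level 1 stays small and produces energy. When $g_k=y_k+\delta y_{k-1}$ changes sign, levels $k$ and $k-1$ exchange an energy of $2\delta|y_{k-1}|$. If this exchange always favors level $k$, that level grows until $h\log R_k\approx\delta R_{k-1}$.

The direction of an exchange depends on the phase of level $k-1$, which can be adjusted through its own exchanges with level $k-2$. At the bottom, levels 1 and 2 are chaotic, so the initial point can encode every required choice. Appendix B gives the proof.

## 5 Upper Bound

**Theorem 5.1.** *For all sufficiently small $\delta\ge0$ and $\eta>0$, and every $d\ge1$, every trajectory satisfies*
$$\limsup_{t\to\infty}\|\nabla f(z(t))\|_1\ \le\ \sqrt\epsilon\,\exp^{(d-1)}(C^d/\eta).$$
*The same quantity bounds $\|\nabla f(z(t))\|_1-\|\nabla f(z(0))\|_1$ at all times. If $\delta=0$, the limit superior is at most $Cd\sqrt\epsilon$.*

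The proof is in Appendix C. Without coupling, the long-run bound is independent of the step size. With any sufficiently small positive coupling and $d\ge3$, the worst case blows up as the step size tends to zero.

## 6 Conclusions

For $\beta<\rho$ and small steps, implicit gradient regularization keeps Adam-DA bounded in our game, but only below a tower of $d-2$ or $d-1$ exponentials. The exact height remains open. So does the size of trajectories from random initial points, to which any useful general bound would have to be restricted unless it makes further assumptions on the game.

## A Additional Materials for Section 3

### A.1 Proof of Lemma 3.1

For the ODE, all three statements follow directly from the formula for $U$. For the algorithm, each family of weights sums to one and is bounded in absolute value by $C\max(|\beta|,\rho)^l$.

(a) Suppose $|U|\le3/2$ for all coordinates before step $n$, so that $|\dot a|\le2$. Then $\mu=\sum_l\alpha_{n,l}(a_{n-l}-a_n)$ and $\nu=\sum_l\gamma_{n,l}(a_{n-l}-a_n)$ are $O(h)$. With $\psi,\phi$ evaluated at $a_n$,
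$$U[a]=\frac{a_n+\mu}{\sqrt{\psi^2+2a_n\nu+O(h^2)}}=\phi+\frac{\mu-\phi^2\nu}{\psi}+O(h^2/\psi^2).\tag{3}$$
This closes the induction and proves (a).

(b) Let $\Delta_n=a_{n+1}-a_n$. By (a) and (1), $|\Delta_{n-l}-\Delta_n|\le Ch^2(l+1)$. For $n\ge1/h$ this gives
$$\mu=-\tfrac{\beta}{1-\beta}\Delta_n+O(h^2),\qquad \nu=-\tfrac\rho{1-\rho}\Delta_n+O(h^2).$$
By (3) and Taylor's formula, step $n$ contributes
$$\psi(a_{n+1})-\psi(a_n)-U[a]\Delta_n=\tfrac12D(a_n)\Delta_n^2+O(h^3/\psi)$$
to $W[a]$. Sum over $n$. The steps with $n<1/h$ and the incomplete steps contribute $O(h)$ by (a).

(c) Suppose $|\zeta_{j+1}-\zeta_j|\le2h|\zeta_j|$ for $j<n$, where $\zeta_j=\zeta(jh)$. Then $|\zeta_{n-l}-\zeta_n|\le2hl(1-2h)^{-l}|\zeta_n|$, and so
$$\sum_l\alpha_{n,l}a'_{n-l}=a_n'+O(h)|\zeta_n|,\qquad \sum_l\gamma_{n,l}a_{n-l}a'_{n-l}=a_na_n'+O(h\psi)|\zeta_n|.$$
The quotient rule gives (c) at step $n$. This implies $|\zeta_{n+1}-\zeta_n|\le h\big((1+\delta)^2+Ch\big)|\zeta_n|$, which closes the induction. ∎

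### A.2 Proof of Lemma 3.2

By (1) and Lemma 3.1(a),
$$|\dot g_k-\operatorname{sgn}p_k|\le0.01\ \text{ if }|p_k|\ge10,\qquad |\dot p_k+\operatorname{sgn}g_k|\le0.01\ \text{ if }|g_k|\ge10.$$
Thus $(g_k,p_k)$ visits the quadrants cyclically. In a piece, each coordinate spends at most $11$ time units in $(-10,10)$, at the beginning or the end. At the remaining times $|\dot R_k|\le0.02$. This proves (a).

Apart from $11$ time units, each coordinate is monotone on a piece, with speed in $[0.99,2]$. Integrating powers of $\psi^{-1}$ proves (b), where the last bound uses $|\phi-\operatorname{sgn}|\le\psi^{-2}$ and Lemma 3.1(a).

The integrand in Lemma 3.1(b) is at most $-c/\psi(a)$ once $|g_k|$ and $|p_k|$ both exceed a large constant. This fails for $O(1)$ time per piece. Therefore $W_k\le Ch-2cV_k$ on each piece, for a new $c$. On a quarter, $Ch\le cV_k$ if $R_*$ is large. At most two pieces are not quarters, which gives (c). ∎

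## B Additional Materials for Section 4

The proof of Theorem 4.1 has three steps.

- **Step 1.** We show that the initial point can prescribe the direction of every exchange between levels 1 and 2 (Sections B.1 and B.2).
- **Step 2.** We compute the energy exchanges and the periods of the higher levels (Section B.3).
- **Step 3.** We give a rule for choosing the directions that makes all amplitudes follow slowly growing setpoints (Sections B.4 and B.5).

Parameters are chosen in this order: two energies $e_-<e_+$ depending on $\beta,\rho$, then a small $\delta$, then a large $L$, then a small $h$. None of them depends on $d$. A zero of $g_k$ is called a *crossing* of level $k$, and $\sigma_k=\operatorname{sgn}g_k$.

### B.1 The First Level

Consider $\dot y=\phi(p)$, $\dot p=-\phi(y)$. For $e>2$, the curve $\psi(y)+\psi(p)=e$ is a periodic orbit. Let $T(e)$ be its period, and let $\Phi(e)=\oint\big(D(y)\dot y^2+D(p)\dot p^2\big)dt$.

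**Lemma B.1.** *We have $dT/de>0$. Moreover, $\Phi(e)>0$ for $e$ near $2$, and $\Phi(e)\to-\infty$ as $e\to\infty$.*

*Proof.* Substitute $\psi(y)=1+(e-2)v$ in $T=4\int_0^{y_{\max}} dy/\phi(p)$. This gives
$$T(e)=4\int_0^1\frac{m\big((e-2)v\big)\,m\big((e-2)(1-v)\big)}{\sqrt{v(1-v)}}\,dv,\qquad m(r)=\frac{r+1}{\sqrt{r+2}},$$
and $m$ has positive derivative. Positivity of $\Phi$ near $2$ follows from $D(0)>0$.

By symmetry, $\Phi(e)=4\int_{-y_{\max}}^{y_{\max}}D(y)|\phi(p)|\,dy$. As $e\to\infty$, $|\phi(p)|$ increases to $1$ for each $y$. The positive part of $D$ is integrable and the negative part is not, so monotone convergence proves the last claim. ∎

Fix $e_-$ with $\Phi(e_-)>0$. Then fix $e_+$ with $\Phi(e_+)<0$ so that $\Lambda_2=(e_+-e_-)/2$ is large compared with the constants of Section 3. Put $\mathcal E=[(2+e_-)/2,\ e_++1]$.

Level 1 feels the force $b=\delta\phi(g_2)$ from level 2. We define its energy by
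$$E=\psi(y_1)+\psi(p_1)+by_1.$$
For frozen small $b$, and $E$ near $\mathcal E$, this Hamiltonian has closed orbits with frequency $\omega(E,b)$. By Lemma B.1, $\partial_E\omega\le-c$. Let $\Theta$ be the time since the orbit passed the positive $y_1$-axis, divided by the period and lifted continuously to $\mathbb R$. Then $y_1=Y(E,\Theta,b)$ for a smooth function $Y$. We take $\delta$ so small that $\delta|y_1|\le1$.

For $e\in\mathcal E$, define
$$\mathcal K(\theta)=\int_{\mathbb R}\chi(r)\,Y\big(e,\theta+\omega(e,0)r,0\big)\,dr.$$
The function $\chi$ is a positive mixture of Gaussians, so its Fourier transform is positive. Hence $\mathcal K\not\equiv0$. Also $\mathcal K(\theta+\frac12)=-\mathcal K(\theta)$. Apply the mean value theorem between an extremum and the nearest point where $\mathcal K$ takes half that value. By compactness of $\mathcal E$, for each sign there is an arc $\Gamma$ of length in $[c,1]$ on which
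$$\pm\mathcal K\ge c,\qquad|\partial_\theta\mathcal K|\ge c.\tag{4}$$

### B.2 Prescribing the Exchanges between Levels 1 and 2

Let the initial point depend smoothly on $s$. Put
$$K=L^{2/3},\qquad Z=\max_{k\ge2}\max(|y_k'|,|p_k'|),\qquad N=|E'|+Z.$$
Then $|\zeta|\le C(|\Theta'|+N)$. A time $\tau$ and a compact parameter interval $P$ form a *decision pair* if, at time $\tau$:

1. $y_2p_2<0$ and $K\le|y_2|\le K+1$ for all $s\in P$;
2. $\Theta'\ne0$ and $N\le L^{-3/4}|\Theta'|$ for all $s\in P$;
3. $\Theta$ varies by exactly $2$ over $P$.

At a decision pair, $E$ and each $y_k,p_k$ with $k\ge2$ vary over $P$ by at most $2L^{-3/4}\le\delta^2$.

**Proposition B.2.** *Let $(\tau,P)$ be a decision pair at which $E\in\mathcal E$, $|R_2-L|\le L/50$, and $R_k\ge L$ for $k\ge3$. For either sign there is a decision pair $(\tau^+,P^+)$, with $P^+\subset P$ and $\tau^+-\tau\asymp L$, such that for every $s\in P^+$:*

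- *level 2 crosses exactly once in $[\tau,\tau^+]$;*
- *$|E(t)-E(\tau)|\le C\delta$ on this interval;*
- *$\pm\big(E(\tau^+)-E(\tau)\big)\ge c\delta$.*

*Proof.* Fix one trajectory of $P$, and use it to define $e=E(\tau)$, $\sigma=\operatorname{sgn}y_2(\tau)$ and $\hat t=\tau+|y_2(\tau)|$. Write $r=t-\hat t$, $\chi_2=\chi(g_2)$ and $\theta(s)=\Theta(\hat t)$. Let $\tau^+(s)$ be the first time after the next zero of $p_2$ at which $|y_2|=K$.

**Trajectory estimates.** By Lemma 3.2, $\tau^+(s)-\hat t\asymp L$. On $[\tau,\tau^+(s)]$ we have $R_k\ge cL$ and $\int(\chi(g_k)+\chi(p_k))\,dt\le C$ for each $k\ge2$.

For $\tau\le t\le\hat t+K$ we have $\dot y_2=-\sigma+O(L^{-2}+h)$, and thus $g_2=-\sigma r+O(\delta)$. Afterwards $|g_2|\ge K-1$, so the remaining integral of $\chi_2$ is $O(K^{-2})$. Therefore
$$\int\chi_2(1+|r|)\,dt\le C,\qquad\int_{r\ge K}\chi_2(1+|r|)\,dt\le CL^{-1/3}.\tag{5}$$

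Set $q=\delta\chi_2\big(\phi(p_2)+\delta\phi(p_1)\big)$. For $r\le K$ we have $q=-\sigma\delta\chi(r)(1+O(\delta))$. The chain rule and Lemma 3.1(a) give
$$\dot E=qY+O(h),\qquad\dot\Theta=\omega(E,b)+q\,\partial_b\Theta+O(h).\tag{6}$$
Hence $E=e+O(\delta)$ and $\Theta=\theta+\omega(e,0)r+O(\delta(1+|r|))$. By (5),
$$E(t)-E(\tau)=-\sigma\delta\,\mathcal K(\theta)+O(\delta^2)\qquad(r\ge K).\tag{7}$$

**Choice of the phase.** For $r\le0$, both $|E-E(\tau)|$ and $|b-\sigma\delta|$ are at most $C\delta(1+|r|)^{-2}+ChK$. So (6) gives
$$\theta=\Theta(\tau)+(\hat t-\tau)\,\omega(E(\tau),\sigma\delta)+O(\delta).$$
Over $P$, the first term varies by $2$ and the second by $O(KL^{-3/4})=O(L^{-1/12})$. Thus $\theta$ covers an interval of length at least $3/2$.

Choose an arc $\Gamma$ from (4), shortened to length at most $1/2$, for which (7) has the requested sign. Choose a compact interval $P_0\subset P$ that $\theta$ maps onto a lift of $\Gamma$. Let $\tau^+=\min_{s\in P_0}\tau^+(s)$.

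**Derivative estimates.** Fix $s\in P_0$. By Lemma 3.1(a) and (c), we may differentiate (6) in $s$ with error $O(h)|\zeta|$. Using $|g_2'|\le C(N+\delta|\Theta'|)$ and $|d\chi/da|\le3\chi$, we obtain
$$\tfrac d{dt}E'=q\,(\partial_\Theta Y)\,\Theta'+O(\delta\chi_2)(N+\delta|\Theta'|)+O(h)|\zeta|,\tag{8}$$
$$\tfrac d{dt}\Theta'=(\partial_E\omega)\,E'+O(\delta\chi_2+h)|\zeta|.\tag{9}$$
For $k\ge2$, up to errors $O(h)|\zeta|$,
$$\tfrac d{dt}y_k'=\chi(p_k)p_k',\qquad\tfrac d{dt}p_k'=-\chi(g_k)(y_k'+\delta y_{k-1}')-\delta\chi(g_{k+1})(y_{k+1}'+\delta y_k').$$
Apply Gronwall's inequality to each pair $(y_k',p_k')$ separately. The coupling among levels $k\ge2$ contributes at most $C\delta\sup Z$, which can be absorbed. Together with (8), this gives
$$\sup_{[\tau,\tau^+]}N\le CN(\tau)+C\int_\tau^{\tau^+}(\delta\chi_2+h)|\zeta|\,dt.\tag{10}$$

Let $M=\sup_{[\tau,\tau^+]}|\Theta'|/(1+|r|)$, which is positive. Condition 2 gives $N(\tau)\le L^{-3/4}(K+2)M\le\delta^2M$. By (5), the integral in (10) is at most $C\delta(M+\sup N)$. Hence $N\le C\delta M$.

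Now (9) gives $|\Theta'-\theta'|\le C\delta M(1+|r|)$, so $M\le2|\theta'|$. In particular $\theta'\neq0$. Substituting these bounds in (8) and using (5) yields
$$E'(t)=\big(-\sigma\delta\,\partial_\theta\mathcal K(\theta)+O(\delta^2)\big)\,\theta'\qquad(r\ge K).$$
By (4), $E'$ has constant sign and $|E'|\ge c\delta|\theta'|$ on $[\hat t+K,\tau^+]$. Integrating (9), we conclude that for large $L$,
$$|\Theta'(\tau^+)|\ge c\delta L|\theta'|,\qquad N(\tau^+)\le C\delta|\theta'|.\tag{11}$$

**The next decision pair.** The bounds (11) imply condition 2 at $\tau^+$. Since $\theta$ is monotone on $P_0$, we have $\int_{P_0}|\theta'|\,ds=|\Gamma|$. So $y_2(\tau^+)$ and $p_2(\tau^+)$ vary over $P_0$ by $O(\delta)$, and the definition of $\tau^+$ gives condition 1. Finally, $\Theta(\tau^+)$ varies by at least $c\delta L\ge2$. Choose $P^+\subset P_0$ on which it varies by exactly $2$. ∎

### B.3 Setpoints, Exchanges and Periods

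Let $F_\lambda(a)=(1-\lambda)a^5+\lambda e^a$, and define the setpoints
$$S_2=L,\qquad S_3=F_\lambda(1/h),\qquad S_k=F_\lambda(S_{k-1})\quad(k\ge4).$$
Let $\lambda=\lambda(t)$ increase continuously from $0$ to $1$ in finite time and then stay at $1$. We make it so slow that each $S_k$ changes by at most $1$ during any time interval of length $(\exp^{(d-2)}(1/h))^4$. This change is absorbed by the error terms below.

Put $\Lambda_k=S_{k-1}$ for $k\ge3$. For these $k$,
$$S_k\ge\max(h^{-5},S_{k-1}^5),\qquad h\log S_k\le\max(1,h\Lambda_k).\tag{12}$$
We will maintain the invariant
$$E\in\mathcal E,\qquad|R_k-S_k|\le S_k/50\quad(2\le k\le d).\tag{I}$$
For $k\ge2$, define the energy of level $k$ by
$$E_k=|p_k|+(\sigma_k+\delta\sigma_{k+1})\,y_k.$$
Under (I), induction on $k$ gives $|y_k|\le2S_k$, and hence $|E_k-R_k|\le4\delta S_k$.

**Lemma B.3.** *While (I) holds, the following are true for $k\ge2$.*

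*(a) At a crossing of level $k$, $E_k$ jumps by $2\delta\sigma_ky_{k-1}$, where $\sigma_k$ is the sign before the crossing. At a crossing of level $k+1$, it jumps by at most $2\delta|y_k|$. Its remaining variation is $O(1+h\log S_k)$ per revolution of level $k$.*

*(b) Let $\kappa=4/(1-\delta^2)$. After a crossing of level $k$, the next crossing in the same direction occurs $\kappa E_k$ time units later, up to an error of $\Lambda_k/100$, unless level $k+1$ crosses before then.*

*Proof.* The jumps follow from the definition of $E_k$, because $y_k=-\delta y_{k-1}$ at a crossing of level $k$. Between jumps,
$$\dot E_k=-\operatorname{sgn}(p_k)(u_k+\delta u_{k+1})+(\sigma_k+\delta\sigma_{k+1})w_k.$$
This vanishes if $u$ and $w$ are replaced by the signs of $g$ and $p$. A revolution of level $k$ meets at most two pieces of level $k+1$, so Lemma 3.2(b) proves (a).

Between consecutive crossings, $p_k$ moves at speed $1+\delta\sigma_k\sigma_{k+1}$, with the same integrated error. At both ends $|p_k|=E_k+O(\delta|y_{k-1}|)$, and the signs of $p_k$ are opposite. A revolution therefore lasts
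$$\frac{2E_k}{1+\delta}+\frac{2E_k}{1-\delta}+O\big(1+h\log S_k+\delta\sup|y_{k-1}|\big).$$
For $k\ge3$, the error is at most $\Lambda_k/100$ by (12). For $k=2$, it is bounded in terms of the constants of Section 3 alone, since $\delta|y_1|\le1$. The choice of $\Lambda_2$ covers this case. ∎

### B.4 The Rule for Choosing Signs

We start from
$$y_2=K,\quad p_2=K-L,\qquad y_k=S_k(0),\quad p_k=0\quad(k\ge3).$$
Let $(y_1,p_1)$ be the point of energy $e_-$ and angle $s\in[0,3]$ for the frozen force $b=\delta$. The true force and its $s$-derivative differ from the frozen ones by $O(K^{-2})$. Thus $\Theta'=1+O(K^{-2})$ and $N=O(K^{-2})$, so time $0$ and a subinterval form a decision pair. The invariant (I) holds there.

At each decision pair, a controller reads $E$ and $(y_k,p_k)_{k\ge2}$ from one trajectory of the current interval. It then chooses the sign in Proposition B.2. For any trajectory that survives in the nested intervals, all readings so far are accurate to $\delta^2$, and all chosen signs have been executed. We now describe the controller, and then verify (I) for every such trajectory.

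**Announcements.** Every decision time is an *announcement* of level 2. A level $k\ge3$ announces at the first decision time whose reading shows $|y_k|\le S_{k-1}^3$ after a reading with $|y_k|>S_k/2$. This happens once before each crossing. An announcement at time $\tau$ predicts the time $\hat t=\tau+|y_k(\tau)|$, computed from the reading.

Under (I) we have $|p_k|\ge S_k/4$ while $|y_k|\le2S_k/3$. There $|\dot y_k|=1+O(1/S_k)$, and so
$$|y_k(t)|=|t-\hat t|+O(1)\qquad(\tau\le t\le\hat t+0.6S_k).\tag{13}$$
The crossing therefore occurs within $O(1+\delta|y_{k-1}|)\le\Lambda_k/100$ of $\hat t$.

**Requests.** Each level $k\ge3$ has a current target for $E_k$. At an announcement it requests the sign $+$ if the reading of $E_k$ is below the target, and $-$ otherwise. The request is *honored* if, at the crossing,
$$\sigma_ky_{k-1}\text{ has the requested sign},\qquad S_{k-1}/3\le|y_{k-1}|\le2S_{k-1}/3.\tag{14}$$
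Level 2 instead has a target $e_-$ or $e_+$ for $E$. The sign in Proposition B.2 is chosen to move the reading of $E$ toward that target.

**Two modes.** Level $k$ *steers* from an announcement of level $k+1$ until the time predicted by that announcement. Otherwise it *regulates*. Level $d$ always regulates.

**Regulation.** For $k\ge3$, the target is $S_k$. Level 2 works in blocks of $\lceil h^{-1/2}\rceil$ decisions. Its target in a block is $e_-$ if the reading of $E+E_2$ at the start of the block is below $L$, and $e_+$ otherwise.

**Steering.** Suppose level $k+1$ predicts the time $t^*$. Its request determines the sign that $y_k$ should have at that time. Let $\hat t_0<\hat t_1<\cdots$ be the subsequently announced times of those crossings of level $k$ after which $y_k$ has this sign.

For $k\ge3$, let $\bar E$ be the value of $S_k$ when steering begins. For $k=2$, let $\bar E=L-(e_-+e_+)/2$. Define
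$$t^\circ=t^*-\frac{S_k}2,\qquad m=\Big\lfloor\frac{t^\circ-\hat t_0}{\kappa\bar E}\Big\rfloor,\qquad X_j=\hat t_j+(m-j)\kappa\bar E-t^\circ.$$
Thus $X_j$ measures how late level $k$ is on a schedule that places crossing $m$ at time $t^\circ$.

Group the revolutions into blocks of $n_0=\lceil\delta^{-2}\rceil$. If $X_j>0$ at the start of a block, the target in that block is $\bar E-\Lambda_k$. Otherwise it is $\bar E+\Lambda_k$. For $k=2$, these two cases mean the targets $e_+$ and $e_-$ for $E$, respectively.

**Lemma B.4.** *Every surviving trajectory satisfies (I), and all its requests are honored.*

*Proof.* We argue up to a first failure and show that none occurs. Since $E$ is always pushed toward $e_-$ or $e_+$, it stays within $C\delta$ of $[e_-,e_+]$. It comes within $C\delta$ of a new target after $O(1/\delta)$ decisions, and then stays there.

Let $k\ge3$. By (12), (14) and Lemma B.3(a), $E_k$ moves in the requested direction by an amount in $[\delta\Lambda_k/2,\,2\delta\Lambda_k]$ between announcements, unless level $k+1$ crosses. Hence a distance $\ell$ from the target falls below $\Lambda_k/10$ within $O(1+\ell/(\delta\Lambda_k))$ crossings and stays there. The signs entering $E_k$ are read correctly, because the schedule in part 3 keeps crossings of level $k+1$ away from announcements of level $k$.

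*1. Regulation of a level $k\ge3$.* At time $0$, and just after a crossing of level $k+1$, we have $|E_k-S_k|\le2\delta S_k$. Indeed, steering keeps $E_k$ within $2\Lambda_k$ of $\bar E$, and the jump is at most $\frac43\delta S_k$ by (14). Within time $O(S_k^2)$ the error falls below $\Lambda_k/10$. The next announcement of level $k+1$ is at least $S_{k+1}/4$ time units away, so regulation finishes first.

*2. Regulation of level 2.* Let
$$G=\psi(y_1)+\psi(p_1)+\psi(g_2)+\psi(p_2)+\delta\sigma_3y_2.$$
Then $|G-E-E_2|\le3$. By (1), on an interval with no crossing of level 3,
$$\Delta G=W_1+W_2+\delta\int w_2(\sigma_3-u_3)\,dt.$$
By Lemma 3.2(b) and $h\log S_3\le1$, the last term is $O(\delta)$ uniformly over all such intervals.

Consider the time between two decisions, with $E=e_\pm+O(\delta)$. During each of its periods, level 1 stays $O(\delta)$-close to an orbit of energy $e_\pm$ from Lemma B.1. Lemma 3.1(b) therefore gives
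$$W_1=\frac h2(\tau^+-\tau)\Big(\frac{\Phi(e_\pm)}{T(e_\pm)}+O(\delta)\Big)+O(h),\qquad|W_2|\le CV_2\le Ch\log L.$$
The $O(1/\delta)$ decisions needed to switch targets contribute $O(hL/\delta)$. Over a whole block, $W_1+W_2$ thus has magnitude $\asymp L\sqrt h$. It is positive for the target $e_-$ and negative for $e_+$.

Suppose $|G-L|\le2\delta L$ when regulation starts, as it does at time $0$. The rule brings $|G-L|$ below $5$ within time $O(L/h)$ and keeps it there. This time is less than $S_3/4$. Steering lasts $O(L^3)$ time units, during which $W_1+W_2=O(hL^3)$. Consequently, from the start of steering until level 3 crosses,
$$|E_2-(L-E)|\le9.\tag{15}$$
That crossing changes $G$ by at most $\frac43\delta L$, so again $|G-L|\le2\delta L$ when regulation resumes.

*3. Steering.* By part 1 for $k\ge3$, and by (15) for $k=2$, $E_k$ stays within $2\Lambda_k$ of $\bar E$ until level $k+1$ crosses. In each block it is within $\Lambda_k/10$ of the selected value $\bar E\pm\Lambda_k$ after $O(1/\delta)$ revolutions. Lemma B.3(b) and the accuracy of the predicted times give
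$$\big|X_{j+1}-X_j-\kappa(E_k-\bar E)\big|\le\Lambda_k/10.$$
So each revolution changes $X_j$ by at most $9\Lambda_k$. All but $O(1/\delta)$ revolutions of a block change it by at least $3\Lambda_k$ in the intended direction. A full block therefore moves $X_j$ in the direction of zero by between $n_0\Lambda_k$ and $9n_0\Lambda_k$, possibly overshooting.

Initially $|X_0|\le\kappa\bar E$. After $O(S_k+n_0)$ revolutions, and from then on,
$$|X_j|\le18n_0\Lambda_k\le S_k/20.$$
The announcement of level $k+1$ came $S_k^3-O(L)$ time units before $t^*$, so $m\ge cS_k^2$. Hence $|\hat t_m-t^\circ|\le S_k/20$. All these crossings precede the crossing of level $k+1$, as Lemma B.3(b) requires.

That crossing occurs within $S_k/100$ of $t^*$, hence between $0.4S_k$ and $0.6S_k$ after $\hat t_m$. By (13), the request of level $k+1$ is honored.

*4. The invariant.* Parts 1–3 give $|E_k-S_k|\le3\delta S_k$ at all times for $k\ge2$. Therefore $|R_k-S_k|\le7\delta S_k<S_k/50$. Since $E$ and the $R_k$ are continuous, (I) has no first failure. ∎

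### B.5 Proof of Theorem 4.1

By Lemma B.4, the hypotheses of Proposition B.2 hold at every decision pair. The construction thus continues forever, and the decision times tend to infinity. The nested compact parameter intervals have a common point, whose trajectory satisfies (I) at all times. Once $\lambda=1$,
$$\|\nabla f\|_1\ge R_d\ge\tfrac12S_d=\tfrac12\exp^{(d-2)}(1/h).$$
Initially $\|y\|_\infty=S_d(0)=h^{-5^{d-2}}$ and $\|x\|_\infty=\|A^{-\top}p\|_\infty\le2L\le h^{-5}$. Undoing the normalization proves the theorem. ∎

## C Additional Materials for Section 5

The proof of Theorem 5.1 is an induction on the number of levels that are allowed to be small. Let $2c_0$ be the constant $c$ of Lemma 3.2(c). For a large constant $C_1$, define
$$c_m=2^{-m}c_0,\qquad B_0=C_1dh,\qquad r_m=\exp(C_12^mB_m/h),\qquad B_{m+1}=C_1d^2r_m.$$
The $r_m$ increase, and $r_m\ge\max(R_*,B_m)$. By Lemma 3.2(b), a quarter with amplitude at least $r_m$ satisfies
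$$c_mV_k\ge2B_m.\tag{16}$$

**Lemma C.1.** *Let $J$ be a set of $m$ levels, and put $V_{\rm out}=\sum_{k\notin J}V_k$. If $R_k\ge r_m$ on $I$ for all $k\notin J$, then $\Delta H\le B_m-c_mV_{\rm out}(I)$.*

*Proof.* The case $m=0$ follows from (2) and Lemma 3.2(c). Let $m\ge1$ and $r=r_{m-1}$. Call a time *low* if $\max_{k\in J}R_k\le2r$.

**Step 1: intervals with no low time in their interior.** Pick $k\in J$ with $R_k\ge2r$ at the left endpoint. Follow it until $R_k=r$ or the interval ends, and then repeat. On each resulting stretch, the induction hypothesis for $J\setminus\{k\}$ gives
$$\Delta H\le B_{m-1}-c_{m-1}V_k-c_{m-1}V_{\rm out}.\tag{17}$$
If a stretch ends with $R_k=r$, the amplitude has at least halved, so the stretch contains a quarter. By (16), it then has $\Delta H\le-B_{m-1}-c_{m-1}V_{\rm out}$. Summing over the stretches gives $\Delta H\le B_{m-1}-c_{m-1}V_{\rm out}$.

**Step 2: intervals with low endpoints and no interior zero of a level outside $J$.** Let $A_J$ be the principal submatrix on $J$. Write $\dot g_J=A_Jw_J+\xi$ and $\dot p_J=-A_J^\top u_J-\tilde\xi$, where $\xi=A_{J,J^c}w_{J^c}$ and $\tilde\xi=A_{J^c,J}^\top u_{J^c}$. Solving for $u_J$ and $w_J$ gives
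$$u_J^\top\dot g_J+w_J^\top\dot p_J=-\tilde\xi^\top A_J^{-1}\dot g_J-\dot p_J^\top A_J^{-1}\xi.$$
The $\ell_1$ and $\ell_\infty$ operator norms of $A_J^{-1}$ are at most $2$.

In $\xi$ and $\tilde\xi$, replace $w$ and $u$ by the corresponding signs, which are constant. By Lemma 3.2(b), this changes the integral of the right side by at most $C\delta(d+V_{\rm out})$. What remains is a total derivative, with boundary values $O(dr)$. The energy $\sum_{k\in J}(\psi(g_k)+\psi(p_k))$ is also $O(dr)$ at both endpoints. Hence
$$\sum_{k\in J}W_k\le Cdr+C\delta V_{\rm out}.$$
Adding Lemma 3.2(c) for the other levels gives $\Delta H\le Cdr-c_0V_{\rm out}$ when $\delta$ is small.

**Step 3: general intervals.** Cut $I$ at the zeros of the levels outside $J$. By (16), this produces at most $d+1+c_mV_{\rm out}(I)/(2B_m)$ parts. Split each part at its first and last low times, if it has any. Steps 1 and 2 show that on each part
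$$\Delta H\le2B_{m-1}+Cdr-c_{m-1}V_{\rm out}\le\frac{B_m}{d+1}-2c_mV_{\rm out}.$$
Summing over the parts proves the lemma. ∎

*Proof of Theorem 5.1.* Lemma C.1 with $m=d$ shows that $H$ increases by at most $B_d$ over any interval. In particular, the trajectory is bounded.

Some time must have $\max_kR_k\le2r_{d-1}$. Otherwise Step 1 would produce either infinitely many completed stretches, or one infinite stretch on which $V_k\to\infty$ by boundedness. In both cases (16) and (17) would force $H\to-\infty$. After such a time,
$$\|\nabla f\|_1\le H\le2d+2dr_{d-1}+B_d.\tag{18}$$

Let $Q=C_1^22^dd^2/h$. Then $r_m\le\exp(Qr_{m-1})$, and so $2Qr_m\le\exp(2Qr_{m-1})$. Also $2Qr_0\le C^d/h$. The right side of (18) is therefore at most
$$2Qr_{d-1}\le\exp^{(d-1)}(C^d/h).$$
The bound on the increase of $\|\nabla f\|_1$ follows from $0\le H-\|\nabla f\|_1\le2d$.

For $d=1$, both $r_0$ and $B_1$ are constants independent of $h$, so the right side of (18) is a constant. For $\delta=0$, the dynamics consist of $d$ independent copies of this case. Undoing the normalization completes the proof. ∎
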